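# Importance Sampling for Many Rare Events: Optimal Simulation Cost and the Price of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each of $N$ rare events has its own importance distribution, one sample from a mixture of these distributions can serve all events. The best mixture depends on the unknown events, and existing guarantees for learning it are asymptotic or grow polynomially with $N$ or with the largest density ratio. We determine the simulation cost of this problem. It is governed by a *detection cost* $D$ and by the *second-moment cost* $V$ of the best mixture. One algorithm estimates all events, with failure probability $\alpha$, using $O(\rho(D+V)\ln(N/\alpha))$ simulations. Here $\rho=\min\{\sqrt\kappa,N^{1/3}\}$, and $\kappa$ is the ratio of the loosest to the tightest normalized tolerance. No similarity between the distributions is assumed. Conversely, an algorithm with slightly tighter tolerances needs $\Omega((D+V)\ln(1/\alpha))$ simulations on every sufficiently noisy instance, and on a thinning of every instance, even if it is tailored to that instance. Thus, for comparable tolerances and $\alpha\le1/N$, learning the mixture costs only a constant factor. For general tolerances, we show that the factor $\rho$ is unavoidable.

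## 1. Introduction

Risk evaluation seldom concerns a single failure. A network operator, for instance, needs a failure probability for every flow. The expensive operation is the *simulation* that determines which flows fail under a given profile of link failures. Importance sampling (IS) supplies a distribution $Q_n$ that makes the $n$-th event frequent. Liu, Xie & Lui (2020) proposed to share simulations among the events by sampling from a mixture $\sum_n w_nQ_n$, and to learn $w$ online. The gain can be large.

**Example 1.** *The $Q_n$ have disjoint supports, and the probability of each event under its own $Q_n$ is wanted to within $1/N$. One event has probability $1/2$ and the others are empty. Up to logarithms, a good allocation needs $N^2$ simulations, including those that check the empty events. The uniform mixture needs $N^3$.*

For the worst-event cost, Liu et al. state a regret bound with leading term $\xi^{5/2}\sqrt{\ln T/T}$ after $T$ simulations, where $\xi=\max_{x,n,k}Q_n(x)/Q_k(x)$ is the *similarity* parameter. Their algorithms also begin by sampling every $Q_n$. Both features are restrictive when there are many events.

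**Example 2.** *A network has $M$ links and $N\gg M$ flows. A flow can fail only if a link on its primary path fails, and $Q_n$ conditions on this happening. The supports differ, so $\xi=\infty$. Yet the distributions overlap heavily, and one would hope to learn the mixture at a cost proportional to $M$.*

This leaves two questions: (1) *How many simulations are needed, over all adaptive algorithms and all estimators?* (2) *How much of that cost is due to not knowing the best mixture?* Our contributions are:

- We learn a near-optimal mixture with $O(\rho D\ln(N/\alpha))$ simulations, where $D$ is the cost of merely hitting every set large enough to matter. The bound does not involve $\xi$, strong convexity, or an interior optimum.
- We prove a non-asymptotic lower bound for each individual instance. For comparable tolerances, it shows that our algorithm is optimal up to a constant factor, in the sense of Corollary 1.
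- We show that the price of learning under general tolerances is $\min\{\sqrt\kappa,N^{1/3}\}$, up to a logarithmic factor.
- We apply the results to networks, to relative-error estimation, and to threshold certification with unknown gaps.

## 2. Problem Formulation

We first present the model. We then define the two cost measures and state the main result.

### 2.1. Mixture Importance Sampling

Let $\Omega$ be a finite set of profiles, and let $Q_1,\dots,Q_N$ be known distributions on $\Omega$. For $u\in\mathbb R_+^N$, write $Q_u=\sum_ku_kQ_k$ and $|u|=\sum_ku_k$. Let $\Delta=\{w\in\mathbb R^N_+:|w|=1\}$.

Simulating a profile $x$ returns an outcome $Y\in[0,1]^N$, drawn afresh from an unknown law $\nu_x$. We call $\nu=(\nu_x)_x$ an *instance*. Outcomes may be deterministic, or random because of, say, random traffic. The goal is to estimate

$$\mu_n=\sum_xU_n(x)\,\mathbb E[Y_n\mid x],\qquad n\in[N],$$

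where the *envelopes* $U_n$ are known and satisfy $0\le U_n\le b_nQ_n$ for known $b_n>0$.

The probabilities $\mu_n=P(\mathcal E_n)$ of rare events fit this model in two ways.

- If a superset $F_n\supseteq\mathcal E_n$ is known, take $U_n=P\mathbf 1_{F_n}$ and $Y_n=\mathbf 1_{\mathcal E_n}$.
- If one only uses a weight bound $P\le b_nQ_n$ on $\mathcal E_n$, take $U_n=b_nQ_n$ and $Y_n=P\mathbf 1_{\mathcal E_n}/(b_nQ_n)$. The analysis of Liu et al. assumes this bound with $b_n=1$.

A problem is *matched* if $U_n=b_nQ_n$ for all $n$. The second form is always matched, and the two forms coincide when $Q_n=P(\cdot\mid F_n)$ and $b_n=P(F_n)$.

**Problem 1.** *Fix tolerances $\delta=(\delta_1,\dots,\delta_N)$ and $\alpha\in(0,1/100]$. In round $t$, an algorithm selects $I_t\in[N]$ using its history and private randomness, draws $x_t\sim Q_{I_t}$, and observes $Y_t\sim\nu_{x_t}$. After $\tau$ rounds it stops and outputs $\hat\mu$. It is $(\delta,\alpha)$-correct if, on every instance, $\tau<\infty$ almost surely and*

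$$\mathbb P\big[\,|\hat\mu_n-\mu_n|\le\delta_n\text{ for all }n\,\big]\ge1-\alpha .$$

*Objective: minimize $\mathbb E_\nu\tau$.*

**Definition 1 (Imbalance).** *Let $\varepsilon_n=\delta_n/b_n$. Set $\kappa=\varepsilon_{\max}/\varepsilon_{\min}$ for a matched problem, and $\kappa=\infty$ otherwise. Let*

$$\rho=\min\{\sqrt\kappa,\ N^{1/3}\}.$$

We assume $\sum_xU_n(x)\ge2\delta_n$ for some $n$, since otherwise no simulation is needed.

### 2.2. Two Measures of the Simulation Cost

An algorithm cannot ignore a set of $U_n$-mass greater than $2\delta_n$. The first measure is the cost of hitting each set of that size once in expectation.

**Definition 2 (Detection cost).** *A vector $u\in\mathbb R_+^N$ is a cover if, for every $n$ and every $\varphi:\Omega\to[0,1]$,*

$$\sum_xU_n(x)\varphi(x)\ge2\delta_n\ \Longrightarrow\ \sum_xQ_u(x)\varphi(x)\ge1 .$$

*The detection cost $D$ is the minimum of $|u|$ over all covers.*

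The vectors $(1/(2\varepsilon_n))_n$ and $(\xi/(2\varepsilon_{\min}),0,\dots,0)$ are covers, the latter when $\xi<\infty$. Hence

$$1\le D\le\frac{\min\{N,\xi\}}{2\varepsilon_{\min}} .$$

A cover does not depend on the instance, so finding one takes no simulations. Appendix B computes a sufficient substitute in polynomial time. From now on, fix a cover $u$ with $|u|=D$, and define

$$C_n=\{x:U_n(x)\le2\delta_nQ_u(x)\},\qquad W_n=\frac{U_n\mathbf 1_{C_n}}{\delta_n}\le2Q_u. \tag{1}$$

**Lemma 1.** *For every $n$, $\sum_{x\notin C_n}U_n(x)<2\delta_n$.*

*Proof.* Otherwise, some $\varphi=c\mathbf 1_{\Omega\setminus C_n}$ with $0<c\le1$ has $\sum U_n\varphi=2\delta_n$. Then $\sum Q_u\varphi<\sum U_n\varphi/(2\delta_n)=1$, a contradiction. ∎

**Definition 3 (Second-moment cost).** *With the convention $0/0=0$, let*

$$\ell_n(w)=\sum_x\frac{W_n(x)^2\,\mathbb E[Y_n^2\mid x]}{Q_w(x)},\qquad L(w)=\max_n\ell_n(w),\qquad V=\min_{w\in\Delta}L(w).$$

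*Define $V^\circ\le V$ in the same way, with $\operatorname{Var}(Y_n\mid x)$ in place of $\mathbb E[Y_n^2\mid x]$.*

Let $M_n(w)=\sum_xU_n^2\,\mathbb E[Y_n^2\mid x]/Q_w$ be the second moment of the ordinary mixture IS estimator, that is, its one-run variance plus $\mu_n^2$. Then

$$V\le\min_{w\in\Delta}\max_nM_n(w)/\delta_n^2. \tag{2}$$

The right side is the simulation cost of Liu et al., with second moments in place of variances.

### 2.3. Main Result

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

**Theorem 1.** *Let $s\in(0,1)$.*

*(a) Algorithm 2 below, with $\gamma=1/10$, is $((1+s)\delta,\alpha)$-correct. On every instance,*

$$\mathbb E\tau=O\Big(s^{-2}\big(V+\rho\sqrt{DV}+\rho D\big)\ln\frac N\alpha\Big).$$

*(b) Every $((1-s)\delta,\alpha)$-correct algorithm satisfies, on every instance,*

$$\mathbb E\tau\ge\frac s{12}\,(D+V^\circ)\ln\frac1{2\alpha}.$$

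*(c) Let $N$ and $\kappa$ exceed an absolute constant. There is a matched problem, with at most $N$ events and imbalance at most $\kappa$, for which every $(2\delta,1/100)$-correct algorithm satisfies*

$$\mathbb E\tau=\Omega\big(\min\{\sqrt\kappa,N^{1/3}\}\,(D+V)\big)$$

*on some instance with deterministic binary outcomes.*

Call an instance *noisy* if $\mathbb P[Y_n=0\mid x]\ge1/2$ for all $n$ and $x$. The Cauchy–Schwarz inequality then gives $V^\circ\ge V/2$. The *thinning* of an instance replaces $Y$ by $0$ with probability $1/2$. It is noisy, and its value of $V$ is half the original. Parts (a) and (b) therefore imply the following.

**Corollary 1 (Instance optimality).** *Suppose $\kappa=O(1)$ and $\alpha\le1/N$, and let $\mathcal A$ be any $((1-s)\delta,\alpha)$-correct algorithm. On every noisy instance, the expected cost of Algorithm 2 is $O(s^{-3})$ times that of $\mathcal A$. On every instance, it is $O(s^{-3})$ times the expected cost of $\mathcal A$ on the thinning.*

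**Remark:** The competitor $\mathcal A$ may be designed for the instance and may use any estimator. Some noise or thinning is needed for such a comparison, because a competitor could otherwise store the events and merely verify them. Section 4.1 explains how the lower bound transfers to deterministic events.

## 3. Learning the Optimal Mixture

In this section we design the algorithm, state its guarantees, and prove them.

### 3.1. The Learning Algorithm Design

We treat $\min_w\max_n\ell_n(w)$ as a game between two multiplicative-weights learners. One holds weights $\lambda_t$ on the events, and the other holds weights $p_t$ on the distributions. Both are updated from the same single simulation.

The difficulty is that the gradient estimates contain the third power of an inverse density. We control them with two defensive components. The first is the cover $u/D$. The second, when tolerances are comparable, is $\lambda_t$ itself, read as a mixture of distributions. This is possible because each event has its own $Q_n$. An event that receives attention from the first learner is then sampled in proportion, which removes $N$ from the range of the gradient.

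The algorithm has two modes:

- *Mode A* ($\sqrt\kappa\le N^{1/3}$): let $d_t=\lambda_t$ and $\tilde Q_k=Q_k\mathbf 1_{C_k}$.
- *Mode B* (otherwise): let $d_t$ be uniform and $\tilde Q_k=Q_k$.

For a parameter $\gamma\in(0,1/10]$, set

$$\Lambda=\ln\frac{5N}\alpha,\quad T=\Big\lceil\frac{\rho D\Lambda}{\gamma^2}\Big\rceil,\quad B=\frac{4D^2}{\gamma^2},\quad G=\frac{4\rho^3D^2}{\gamma^3},\quad\beta=\frac{B\Lambda}{\gamma T}.$$

A bar denotes an average over the rounds of the phase in question.

> **Algorithm 1 (Mixture learning)**
>
> Let $p_1$ and $\lambda_1$ be uniform on $[N]$. For $t=1,\dots,T$:
>
> 1. Set $w_t=(1-2\gamma)p_t+\gamma d_t+\gamma u/D$ and $q_t=Q_{w_t}$.
> 2. Draw $I_t\sim w_t$ and $x_t\sim Q_{I_t}$, and observe $Y_t$.
> 3. For all $n,k\in[N]$, compute
> $$z_{t,n}=\Big(\frac{Y_{t,n}W_n(x_t)}{q_t(x_t)}\Big)^2,\qquad h_t=\langle\lambda_t,z_t\rangle,\qquad g_{t,k}=h_t\frac{\tilde Q_k(x_t)}{q_t(x_t)}.$$
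> 4. Update $\lambda_{t+1,n}\propto\lambda_{t,n}(1+\gamma z_{t,n}/B)$ and $p_{t+1,k}\propto p_{t,k}(1+\gamma g_{t,k}/G)$.
>
> Output the mixture $\bar w$ and the cost estimate $\hat V=(\max_n\bar z_n+\beta)/(1-\gamma)$.

> **Algorithm 2 (Estimation, with parameter $s>0$)**
>
> 1. Run Algorithm 1.
> 2. Simulate $T'=\big\lceil\Lambda\big(2\hat V/s^2+4D/(3\gamma s)\big)\big\rceil$ fresh profiles from $Q_{\bar w}$.
> 3. Output $\hat\mu_n=\delta_n(\bar Z_n+1)$, where $Z_n=Y_nW_n(x)/Q_{\bar w}(x)$.

Each round uses one simulation and $O(N)$ density evaluations and arithmetic operations.

### 3.2. Cost Analysis

**Theorem 2 (Learning).** *Let $R=(7\rho\sqrt{DV}+15D)/\gamma$. With probability at least $1-3\alpha/5$,*

$$L(\bar w)\le\hat V\le(1+14\gamma)V+R .$$

*Moreover, $\mathbb E\hat V\le(1+14\gamma)V+2R$.*

**Remark:** The length of the learning phase does not depend on $V$. With a common tolerance $\varepsilon$ and a fixed instance, $D$ grows like $1/\varepsilon$, while $V$ grows like $1/\varepsilon^2$.

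**Theorem 3 (Estimation).** *For every $s>0$, Algorithm 2 is $((1+s)\delta,\alpha)$-correct, and*

$$\mathbb E\tau\le2+\Lambda\Big[\frac{2(1+14\gamma)V+4R}{s^2}+\frac{4D}{3\gamma s}+\frac{\rho D}{\gamma^2}\Big].$$

*With probability at least $1-\alpha$, all estimates are accurate and $\tau$ itself obeys this bound.*

Taking $\gamma=1/10$ gives Theorem 1(a).

### 3.3. Proofs

We use two standard facts, proved in Appendix A. In both, $\gamma\in(0,1)$. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Lemma 2.** *Let $r_{t,k}\in[0,b]$, let $\pi_1$ be uniform on $[N]$, and let $\pi_{t+1,k}\propto\pi_{t,k}(1+\gamma r_{t,k}/b)$. Then, for every $k$,*

$$(1-\gamma)\sum_{t\le T}r_{t,k}\le\sum_{t\le T}\langle\pi_t,r_t\rangle+\frac{b\ln N}\gamma .$$

**Lemma 3.** *Let $X_t\in[0,b]$ be adapted and let $y>0$. Each of the following fails with probability at most $e^{-y}$:*

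$$\sum_{t\le T}X_t\le(1+\gamma)\sum_{t\le T}\mathbb E_tX_t+\frac{by}\gamma,\qquad(1-\gamma)\sum_{t\le T}\mathbb E_tX_t\le\sum_{t\le T}X_t+\frac{by}\gamma .$$

**Proof of Theorem 2.** Put $A=4\rho^2D/\gamma^2$. The choice of $T$ gives

$$\beta\le4D/\gamma\le A,\qquad G\Lambda/(\gamma T)\le A .$$

Define

$$F_t(x)=\sum_n\lambda_{t,n}W_n(x)^2\,\mathbb E[Y_n^2\mid x],\qquad c_t=\sum_x\frac{F_t}{q_t},\qquad m_{t,k}=\sum_x\frac{F_t\tilde Q_k}{q_t^2}.$$

Since $q_t\ge\gamma Q_u/D$, Eq. (1) gives

$$W_n\le2Dq_t/\gamma. \tag{3}$$

In particular, $q_t>0$ wherever some $W_n>0$. Hence $\mathbb E_tz_{t,n}=\ell_n(w_t)$, $\mathbb E_th_t=c_t$ and $\mathbb E_tg_{t,k}=m_{t,k}$.

**Step 1: Ranges and truncation.** We claim that

$$h_t,\,z_{t,n}\le B,\qquad g_{t,k}\le G,\qquad\sum_x\frac{F_tQ_k}{q_t^2}\le m_{t,k}+A. \tag{4}$$

The first bound follows from (3).

In Mode B, $Q_k\le Nq_t/\gamma$ and $N=\rho^3$. Thus $g_{t,k}\le BN/\gamma=G$. The third bound is immediate because $\tilde Q_k=Q_k$.

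In Mode A, the problem is matched and $\kappa=\rho^2$. We have $W_n\le Q_n/\varepsilon_{\min}$ and $q_t\ge\gamma Q_{\lambda_t}$. Apply (3) to one factor $W_n$ and these inequalities to the other:

$$\sum_n\lambda_{t,n}\frac{W_n^2}{q_t^2}\le\frac{2D}\gamma\cdot\frac{Q_{\lambda_t}}{\varepsilon_{\min}q_t}\le\frac{2D}{\gamma^2\varepsilon_{\min}}=:H .$$

So $h_t\le H$ and $F_t/q_t^2\le H$. On $C_k$ we have $Q_k\le2\varepsilon_kQ_u\le2\varepsilon_{\max}Dq_t/\gamma$. Therefore $g_{t,k}\le4\kappa D^2/\gamma^3\le G$. By Lemma 1, $Q_k(\Omega\setminus C_k)<2\varepsilon_k$. The profiles outside $C_k$ thus contribute at most $2\varepsilon_{\max}H=A$ to the sum in (4). This proves the claim.

**Step 2: Regret and concentration.** Since $q_t\ge(1-2\gamma)Q_{p_t}$, we have $\langle p_t,g_t\rangle\le h_t/(1-2\gamma)$. Lemma 2 gives, for all $n$ and $k$,

$$(1-\gamma)\bar z_n\le\bar h+\beta,\qquad(1-\gamma)\bar g_k\le\frac{\bar h}{1-2\gamma}+A. \tag{5}$$

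Let $\bar\ell_n$ be the average of $\ell_n(w_t)$. Let $J$ be the smallest number in $[1,\infty)$ such that, for all $n$ and $k$,

$$(1-\gamma)\bar\ell_n\le\bar z_n+J\beta,\qquad(1-\gamma)\bar m_k\le\bar g_k+JA,\qquad\bar h\le(1+\gamma)\bar c+J\beta. \tag{6}$$

By Lemma 3, $\mathbb P[J>j]\le(2N+1)e^{-j\Lambda}$ for $j\ge1$. Hence $\mathbb P[J>1]\le3\alpha/5$ and $\mathbb EJ\le2$.

**Step 3: Comparison with the best mixture.** Let $w^*$ attain $V$. Then $\sum_xF_t/Q_{w^*}=\sum_n\lambda_{t,n}\ell_n(w^*)\le V$. By the Cauchy–Schwarz inequality and (4),

$$c_t^2\le\Big(\sum_x\frac{F_t}{Q_{w^*}}\Big)\Big(\sum_x\frac{F_tQ_{w^*}}{q_t^2}\Big)\le V\Big(\sum_kw_k^*m_{t,k}+A\Big).$$

Thus a costly mixture has a *quadratically* large gradient toward $w^*$. Averaging over $t$ and using Jensen's inequality gives

$$\bar c^{\,2}\le V\big(\max_k\bar m_k+A\big).$$

By (5), (6) and $\beta\le A$,

$$\bar m_k\le\frac{(1+\gamma)\bar c+JA}{(1-\gamma)^2(1-2\gamma)}+\frac A{(1-\gamma)^2}+\frac{JA}{1-\gamma}\le(1+7\gamma)\bar c+4JA,$$

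where the last inequality uses $\gamma\le1/10$. Hence $\bar c^{\,2}\le(1+7\gamma)V\bar c+5JAV$, and so

$$\bar c\le(1+7\gamma)V+\sqrt{5JAV}. \tag{7}$$

**Step 4: The cost estimate.** By (5), (6) and (7),

$$\hat V\le\frac{(1+\gamma)\bar c+2J\beta}{(1-\gamma)^2}+\frac\beta{1-\gamma}\le(1+14\gamma)V+1.36\sqrt{5JAV}+3.6J\beta\le(1+14\gamma)V+JR .$$

This gives both upper bounds on $\hat V$. Finally, each $\ell_n$ is convex. When $J=1$, the first inequality in (6) therefore gives $\ell_n(\bar w)\le\bar\ell_n\le\hat V$. ∎

**Proof of Theorem 3.** Condition on a run of Algorithm 1 with $J=1$. Since $\bar w\ge\gamma u/D$, we have $0\le Z_n\le2D/\gamma$. Also, $\mathbb EZ_n^2=\ell_n(\bar w)\le\hat V$. Bernstein's inequality gives

$$\mathbb P\big[|\bar Z_n-\mathbb EZ_n|>s\big]\le2\exp\Big(-\frac{T's^2}{2\hat V+4Ds/(3\gamma)}\Big)\le\frac{2\alpha}{5N}.$$

By Lemma 1, $\mu_n-2\delta_n\le\delta_n\mathbb EZ_n\le\mu_n$. Thus $\delta_n(\mathbb EZ_n+1)$ is within $\delta_n$ of $\mu_n$. A union bound gives total failure probability at most $3\alpha/5+2\alpha/5$. The bounds on $\tau=T+T'$ follow from Theorem 2. ∎

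## 4. Lower Bounds on the Simulation Cost

We first bound the cost of every algorithm on every instance. We then show that the factor $\rho$ is necessary.

### 4.1. A Bound for Each Instance

Let $\Lambda_0=\ln\frac1{2\alpha}$.

**Theorem 4.** *Let $a>0$. Consider any $(a\delta,\alpha)$-correct algorithm and any instance.*

*(i) If $a<1$, then $\mathbb E\tau\ge(1-a)\Lambda_0D$.*

*(ii) If $\gamma\in(0,1/2)$ and $\Lambda_1:=2(1-2\gamma)\big(\Lambda_0-\frac1{2\gamma}\big)>0$, then*

$$\mathbb E\tau\ge\Lambda_1\Big(\frac{V^\circ}{a^2}-\frac{2D}{\gamma a}\Big).$$

To deduce Theorem 1(b), take $a=1-s$ and $\gamma=1/4$. Then $\Lambda_1=\Lambda_0-2\ge\Lambda_0/3$. Part (i) gives $D\le\mathbb E\tau/(s\Lambda_0)$, and part (ii) gives $V^\circ\le3\mathbb E\tau/\Lambda_0+8D$. Hence $D+V^\circ\le12\,\mathbb E\tau/(s\Lambda_0)$.

**Remark (leading constant):** Fix $s>0$, and consider a sequence of problems with $\alpha\to0$, $\ln N=o(\ln\frac1\alpha)$ and $\rho^2D=o(V^\circ)$. Let $\gamma\to0$ slowly. By Theorem 3, Algorithm 2 uses at most $(2+o(1))s^{-2}V\ln\frac1\alpha$ simulations. By Theorem 4(ii), every algorithm of the *same* accuracy $(1+s)\delta$ needs $(2-o(1))(1+s)^{-2}V^\circ\ln\frac1\alpha$. If $\mathbb P[Y_n\ne0\mid x]\le\pi$ for all $n,x$, the ratio is asymptotically at most $(1+1/s)^2/(1-\pi)$. This is close to $1$ for large $s$ and small $\pi$.

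**Remark (deterministic events):** Append $M'$ fair binary causes that no $Q_n$ tilts. For every extended profile, draw an outcome from $\nu_x$ once and for all. This produces a random *deterministic* instance, which cannot be distinguished from $\nu$ until a profile repeats. For an algorithm limited to $T_{\max}$ rounds, a repeat has probability at most $T_{\max}^22^{-M'}$. Thus Theorem 4 also bounds the average cost of such algorithms over deterministic instances, with an error that vanishes as $M'\to\infty$. Applied to a thinning, these instances consist of sub-events of the original events.

### 4.2. The Price of Unequal Tolerances

**Theorem 5.** *For every integer $r\ge20$, there is a matched problem with $N=r^3+1$ and $\kappa=10r^2$ that has the following property. For every $(2\delta,1/100)$-correct algorithm, some instance with deterministic binary outcomes satisfies*

$$D+V=O(r^2)\qquad\text{and}\qquad\mathbb E\tau\ge0.4\,r^3 .$$

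Theorem 1(c) follows by taking the largest $r$ with $r^3+1\le N$ and $10r^2\le\kappa$.

**Remark:** The loss is due to not knowing $w^*$. Suppose we freeze $p_t=w^*$ in Algorithm 1 and replace $\rho$ by $1$ in $T$. The proof that $L(\bar w)\le\hat V$ is unaffected, so Algorithm 2 stays correct on all instances. On the instance for which $w^*$ is optimal, $c_t\le V/(1-2\gamma)$. Step 4 then gives expected cost $O((D+V)\Lambda)$ for $s=1$ and $\gamma=1/10$.

### 4.3. Proofs

**Proof of Theorem 4.** Assume $\mathbb E_\nu\tau<\infty$. Let $m_k$ be the expected number of draws from $Q_k$ under $\nu$. Then $|m|=\mathbb E_\nu\tau$, and

$$\mathbb E_\nu\sum_{t\le\tau}f(x_t)=\sum_xQ_m(x)f(x)\qquad\text{for every }f\ge0 .$$

**Step 1: Two alternatives.** Suppose that instances $\nu^+,\nu^-$ satisfy $\mu_n(\nu^+)-\mu_n(\nu^-)>2a\delta_n$. Suppose also that $\nu^\pm_x(dy)\ge\psi^\pm(x,y)\nu_x(dy)$, where $\psi^\pm$ are bounded away from $0$ and $\infty$. We claim that

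$$\Lambda_0\le\mathbb E_\nu\max_\pm\sum_{t\le\tau}-\ln\psi^\pm(x_t,Y_t). \tag{8}$$

Let $\mathcal F$ be the event that $\hat\mu_n$ is at most the midpoint of the two means. The algorithm errs on $\mathcal F$ under $\nu^+$, and on $\mathcal F^c$ under $\nu^-$. Comparing the laws of the transcripts gives

$$2\alpha\ge\mathbb P_{\nu^+}[\mathcal F]+\mathbb P_{\nu^-}[\mathcal F^c]\ge\mathbb E_\nu\min_\pm\prod_{t\le\tau}\psi^\pm(x_t,Y_t).$$

Jensen's inequality yields (8).

**Step 2: Part (i).** Let $\varphi:\Omega\to[0,1]$ satisfy $\sum U_n\varphi\ge2\delta_n$, and let $a<a'<1$. Define $\nu^+$ by overwriting $Y_n$ with $1$ with probability $a'\varphi(x)$. Define $\nu^-$ in the same way, overwriting with $0$. The two means differ by $a'\sum U_n\varphi>2a\delta_n$, and we may take $\psi^\pm=1-a'\varphi$.

Since $-\ln(1-a'\varphi)\le\varphi/(1-a')$, Eq. (8) gives $\sum Q_m\varphi\ge(1-a')\Lambda_0$. Letting $a'\downarrow a$ shows that $m/((1-a)\Lambda_0)$ is a cover. This proves (i).

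**Step 3: Part (ii).** Let $\theta=2\Lambda_1/(\gamma a)$ and $m'=m+\theta u$. Fix $n$, and put

$$v(x)=\operatorname{Var}(Y_n\mid x),\qquad K=\sum_x\frac{vW_n^2}{Q_{m'}} .$$

By (1), $K$ is finite. We show that $K\le a^2/\Lambda_1$.

Otherwise, choose $a'>a$ with $K>a'^2/\Lambda_1$, and set $f=a'W_n/(KQ_{m'})$. By (1), $0\le f\le2a'/(K\theta)<\gamma$. Define

$$\zeta(x,y)=f(x)\big(y_n-\mathbb E[Y_n\mid x]\big),\qquad\nu_x^\pm(dy)=(1\pm\zeta(x,y))\,\nu_x(dy).$$

These are instances, and $\mu_n(\nu^\pm)=\mu_n\pm\delta_n\sum_xW_nfv=\mu_n\pm a'\delta_n$.

The variables $\zeta_t=\zeta(x_t,Y_t)$ are bounded martingale differences under $\nu$, and $\mathbb E_\nu\tau<\infty$. Hence

$$\mathbb E_\nu\Big(\sum_{t\le\tau}\zeta_t\Big)^2=\mathbb E_\nu\sum_{t\le\tau}\zeta_t^2=\sum_xQ_mf^2v=:\mathcal I\le\frac{a'^2}K<\Lambda_1 .$$

For $|z|\le\gamma$, we have $-\ln(1+z)\le-z+z^2/(2(1-\gamma))$. Using (8), and then $\sqrt{\mathcal I}\le\frac1{2\gamma}+\frac{\gamma\mathcal I}2$, we get

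$$\Lambda_0\le\sqrt{\mathcal I}+\frac{\mathcal I}{2(1-\gamma)}\le\frac1{2\gamma}+\frac{\mathcal I}{2(1-2\gamma)}<\Lambda_0,$$

a contradiction.

So $K\le a^2/\Lambda_1$ for every $n$. The mixture $m'/|m'|$ now shows that $V^\circ\le(|m|+\theta D)a^2/\Lambda_1$, which is (ii). ∎

If $\nu$ has binary outcomes, so do all the alternatives above. The bound then applies even to algorithms that are only correct on binary instances.

**Proof of Theorem 5.**

**Step 1: The problem.** Let $K=r^3$, and index both profiles and events by $0,1,\dots,K$. Let $Q_0$ be uniform on $[K]$. For $k\in[K]$, let $Q_k$ put mass $0.9$ on profile $0$ and mass $0.1$ on profile $k$. Set

$$U_n=Q_n,\qquad\delta_0=\frac1{100r^2},\qquad\delta_k=\frac1{10}\quad(k\in[K]).$$

For $S\subseteq[K]$, the instance $\nu^S$ has $Y_0=\mathbf 1_S(x)$ and $Y_k=0$ for $k\in[K]$. Thus $\mu_0=|S|/K$.

All $Q_n$ are conditionings of one distribution $P$ with $P(0)=9P(k)$ for $k\in[K]$. Putting most of the mass of $P$ on an extra profile makes this, after rescaling, a problem about rare events.

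**Step 2: The two costs are small.** Take $u_0=50r^2$, $u_1=10$, and all other coordinates zero. This vector satisfies the cover condition for $n=0$. For $k\in[K]$, the inequality $\sum Q_k\varphi\ge0.2$ forces $0.9\varphi(0)\ge0.1$, and hence $10\sum Q_1\varphi\ge1$. Therefore $D\le50r^2+10$.

If $1\le|S|\le2r^2$, apply (2) with $w$ uniform on $S$:

$$V\le|S|\cdot\frac{(100/r)^2}{0.1/|S|}\le4\cdot10^5\,r^2 .$$

If $S$ is empty, then $V=0$.

**Step 3: Learning is expensive.** Include each $k\in[K]$ in $S$ independently with probability $1/r$. An accurate output determines $|S|$ to within $2\delta_0K=r/50$.

Condition on the private randomness and on a transcript with $\tau\le K/2$. The unseen part of $|S|$ is binomial, with variance $\sigma^2\ge\frac K2\cdot\frac1r(1-\frac1r)\ge r^2/4$. By Fourier inversion, each of its values has probability at most

$$\frac1{2\pi}\int_{-\pi}^\pi e^{-\sigma^2(1-\cos t)}\,dt\le\frac1{2\pi}\int_{\mathbb R}e^{-2\sigma^2t^2/\pi^2}\,dt\le\frac1\sigma\le\frac2r .$$

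The output is therefore accurate with conditional probability at most $(r/25+1)\cdot2/r\le0.18$. Correctness implies $\mathbb P[\tau\le K/2]\le0.19$.

Chebyshev's inequality gives $\mathbb P[|S|>2r^2]\le r^{-2}<0.01$. Hence some $S$ with $|S|\le2r^2$ has $\mathbb P_{\nu^S}[\tau>K/2]\ge0.8$. On this instance, $\mathbb E\tau\ge0.4r^3$. ∎

## 5. Applications

**Many flows on few links.** In Example 2, let $F_n$ be the event that a link on the primary path of flow $n$ fails. Take $Q_n=P(\cdot\mid F_n)$ and $\delta_n=\varepsilon P(F_n)$, so that $\kappa=1$. Suppose each link $e$ carries a one-hop flow, also indexed by $e$.

If $x\in F_n$, some link $e$ on that path fails in $x$. Since $F_e\subseteq F_n$, we have $Q_n(x)\le Q_e(x)$. Giving weight $1/(2\varepsilon)$ to each one-hop flow is therefore a cover, so $D\le M/(2\varepsilon)$. For fixed $\gamma$, Algorithm 1 uses $O(M\varepsilon^{-1}\ln(N/\alpha))$ simulations, although $\xi=\infty$.

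**Relative error.** The usual requirement for rare events is a common relative error. This is a balanced problem even when the probabilities differ by orders of magnitude.

**Corollary 2.** *Suppose $P(x\mid\mathcal E_n)\le bQ_n(x)$ for all $n$ and $x$, where $b$ is known and the $\mu_n>0$ are unknown. Let $\eta\in(0,1]$, and let $D$ be the detection cost of the matched problem with every $\varepsilon_n$ equal to $\varepsilon=\eta/(16b)$. With probability at least $1-2\alpha$, all $\mu_n$ can be estimated to relative error $\eta$ using*

$$O\Big(\Big(D+\min_{w\in\Delta}\max_n\frac{M_n(w)}{\eta^2\mu_n^2}\Big)\ln\frac N\alpha\Big)$$

*simulations.*

*Proof.* The cover $u$ and the sets $C_n$ depend only on $\varepsilon$ and the distributions. Simulate $\lceil4D\Lambda\rceil$ profiles from $Q_u/D$, and let $X_n=DP\mathbf 1_{\mathcal E_n\cap C_n}/Q_u$. By (1) and Lemma 1,

$$0\le X_n\le D\mu_n/8,\qquad7\mu_n/8\le\mathbb EX_n\le\mu_n .$$

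By Lemma 3 with $\gamma=1/4$, all averages $\bar X_n$ lie in $[\mu_n/2,3\mu_n/2]$ with probability at least $1-\alpha$. Then $b_n=2b\bar X_n$ lies in $[b\mu_n,3b\mu_n]$ and is a valid weight bound.

Run Algorithm 2 with $\delta_n=\varepsilon b_n$, $s=1$ and $\gamma=1/10$. Here $\rho=1$ and $\eta\mu_n/16\le\delta_n\le\eta\mu_n/2$. The result follows from Theorem 3 and (2). ∎

**Threshold certification.** The simulation cost of Liu et al. is motivated by deciding whether $\mu_n\le o_n$ for given thresholds $o_n$. The required tolerances are then unknown.

**Corollary 3.** *Consider a matched problem with thresholds $o_n\in[0,b_n]$ and unknown gaps $\Gamma_n=|\mu_n-o_n|/b_n>0$. Let $D$ be the detection cost for $\varepsilon_n=\Gamma_n/12$. Put $H=\lceil\log_2(12/\Gamma_{\min})\rceil$ and $\rho=\min\{\sqrt{\Gamma_{\max}/\Gamma_{\min}},N^{1/3}\}$. With probability at least $1-\alpha$, all comparisons can be decided correctly using*

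$$O\Big(\rho H\Big(D+\min_{w\in\Delta}\max_n\frac{M_n(w)}{(\mu_n-o_n)^2}\Big)\ln\frac{NH}\alpha\Big)$$

*simulations.*

*Proof.* In stage $j=1,2,\dots$, undecided events get $\varepsilon_n=2^{-j}$, and decided events keep their last value. Run Algorithm 2 with $s=1$, $\gamma=1/10$ and failure probability $\alpha/(2j^2)$. Decide event $n$ by the sign of $\hat\mu_n-o_n$ once $|\hat\mu_n-o_n|>4b_n\varepsilon_n$.

All stages succeed with probability at least $1-\alpha$. In that case every decision is correct. A decision can occur only when $\Gamma_n>2\varepsilon_n$, and it must occur when $\Gamma_n>6\varepsilon_n$.

Consequently there are at most $H$ stages, and $\varepsilon_n\ge\Gamma_n/12$ throughout. Every stage has imbalance at most $6\Gamma_{\max}/\Gamma_{\min}$ and detection cost at most $D$. Apply Theorem 3 and (2) to each stage. ∎

## 6. Related Work

**Our results vs. mixture learning for many targets:** The protocol and the worst-event objective are due to Liu, Xie & Lui (2020). We use none of their theorems. In particular, the strong convexity in their analysis fails when two distributions coincide, and our proof does not need it. He & Owen (2014) prove convexity of the mixture variance and discuss its maximum over several integrands. Demange-Chryst et al. (2022) give an adaptive scheme for a weighted sum of variances. Beh & Morio (2026) characterize the optimal unrestricted density for several expectations.

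The closest recent work is that of Biswas & Zhu (2026). They learn a minimax allocation among logging policies using exponential weights over the targets. They prove convergence rates and asymptotic efficiency under a pooled overlap condition and conditions on a fitted reward model. Our bounds hold at every accuracy without these conditions, and they come with finite-sample lower bounds.

**Our results vs. adaptive importance sampling:** Mixture weighting goes back to Veach & Guibas (1995), defensive components to Hesterberg (1995), and the analysis of truncated weights to Ionides (2008). For one integrand, Douc et al. (2007) update mixture weights multiplicatively, and Li et al. (2013) analyze a pilot-based method asymptotically. Borsos et al. (2019) obtain $\tilde O(T^{4/5})$ cumulative regret against adversarial losses, with polynomial dependence on the number of components and on a density bound.

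**Our results vs. multiple-policy evaluation:** Lattimore et al. (2016), Dann et al. (2023) and Dragazis et al. (2026) share samples among many targets. Their designs depend on the target distributions and do not adapt to the outcomes. In our setting, Example 1 shows that this restriction can lose a factor of $N$. Antos et al. (2010) do adapt to unknown variances, but each observation there informs only one mean.

**Our results vs. games and pure exploration:** Solving a game by multiplicative weights is due to Freund & Schapire (1999). The role of the payoff range is familiar from Plotkin et al. (1995). Sampling according to the adversary's weights appears in multi-distribution learning (Haghtalab et al., 2022). Here it serves to bound the other learner's gradient.

Theorem 4 is a change-of-measure argument in the tradition of Chernoff (1959) and Garivier & Kaufmann (2016). Degenne et al. (2019) attain bounds of this type as $\alpha\to0$ by solving games, with additional terms that grow with the number of arms. Simchowitz et al. (2017) show that such bounds can be unattainable at moderate confidence. Theorem 1 quantifies this gap for mixture IS.

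## 7. Conclusion

The cost of simulating many rare events together is governed by the detection cost $D$ and the second-moment cost $V$. With comparable tolerances and $\alpha\le1/N$, one online algorithm is within a constant factor of every tailored competitor, in the sense of Corollary 1. With general tolerances, the price of learning is $\min\{\sqrt\kappa,N^{1/3}\}$. A logarithmic gap remains in this last statement, and between our instance-wise bounds at constant $\alpha$.

## Appendix

### A. Two standard inequalities

**Proof of Lemma 2.** For every $k$, the update rule gives

$$\prod_t\Big(1+\frac{\gamma r_{t,k}}b\Big)\le\sum_j\prod_t\Big(1+\frac{\gamma r_{t,j}}b\Big)=N\prod_t\Big(1+\frac{\gamma\langle\pi_t,r_t\rangle}b\Big).$$

Take logarithms, and use $(1-\gamma)y\le\ln(1+y)\le y$ for $y\in[0,\gamma]$. ∎

**Proof of Lemma 3.** Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E_te^{\pm\gamma X_t/b}\le\exp\big((\pm\gamma+\gamma^2)\,\mathbb E_tX_t/b\big).$$

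Hence $\exp\big(\frac1b\sum_t[\pm\gamma X_t-(\pm\gamma+\gamma^2)\mathbb E_tX_t]\big)$ has expectation at most $1$. Markov's inequality gives both bounds. ∎

### B. Computing a cover without simulations

The proofs of Theorems 2, 3 and 4(ii) use only the definitions in (1) and the conclusion of Lemma 1. They therefore hold for any nonzero vector $u$ with that property, with $|u|$ in place of $D$. Such a vector can be found without enumerating $\Omega$.

**Proposition 1.** *Let $\sigma\in(0,1/2]$. Suppose we can sample each $Q_n$ and evaluate each $Q_n$ and $U_n$. There is a procedure that uses no simulations and runs in time polynomial in $N$, $1/(\sigma\varepsilon_{\min})$, $\ln(1/\alpha)$ and the bit length of the evaluated numbers. With probability at least $1-\alpha$, it finds $u'$ with $|u'|\le D/\sigma$ that satisfies the conclusion of Lemma 1 for the tolerances $(1+5\sigma)\delta$.*

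*Proof.* For each $n$, draw $n_0$ profiles from $Q_n$. Let $\hat U_n$ give mass $U_n(x)/(n_0Q_n(x))\le b_n/n_0$ to each draw, so that it is an unbiased estimate of the measure $U_n$. Solve the linear program

$$\min_{v\in\mathbb R_+^N}|v|\quad\text{subject to}\quad\sum_x\hat U_n(x)\Big(1-\frac{2\delta_nQ_v(x)}{U_n(x)}\Big)_+\le2(1+\sigma)\delta_n\quad\text{for all }n .$$

Output $u'=v/\sigma$.

The sets $S_{n,v'}=\{x:U_n(x)>2\delta_nQ_{v'}(x)\}$ are halfspaces in the vector $(Q_k(x)/U_n(x))_k$. For each $n$, they therefore have VC dimension at most $N+1$. By Hoeffding's inequality and the Vapnik–Chervonenkis uniform convergence bound, a polynomial $n_0$ ensures both of the following with probability at least $1-\alpha$:

- At the optimal cover $u$, the left side of each constraint is within $2\sigma\delta_n$ of its expectation.
- For all $n$ and $v'$, we have $|\hat U_n(S_{n,v'})-U_n(S_{n,v'})|\le2\sigma\delta_n$.

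By Lemma 1, the expectation in the first item is less than $2\delta_n$. So $u$ is feasible, and $|v|\le D$.

On $S_{n,u'}$, the bracket in the constraint for $v$ exceeds $1-\sigma$. Therefore

$$U_n(S_{n,u'})<2\delta_n\frac{1+\sigma}{1-\sigma}+2\sigma\delta_n\le2(1+5\sigma)\delta_n .$$

The set left uncovered by $u'$ at tolerance $(1+5\sigma)\delta_n$ is contained in $S_{n,u'}$, which completes the proof. ∎
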